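# Minimax Covariance Function Estimation for Discretely Observed Data with Subject-Specific Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a covariance function from $n$ random functions on a $d$-dimensional domain, each measured with noise at $m$ random locations. Known ways around the curse of dimensionality use a structure common to all subjects. We ask what happens when each subject has its own directions of smoothness, or its own neural network. We prove a risk bound for paths lying in subject-specific reproducing kernel Hilbert spaces and use it to determine minimax rates up to logarithmic factors. With subject-specific directions the rate can have three phases, and only the first involves $d$. For single-index paths with two derivatives and $d\ge5$, the minimax mean squared error is successively $(nm)^{-(d+3)/(2d+3)}$, $n^{-1/2}m^{-7/8}$ and $n^{-1}$. For paths given by ReLU networks of logarithmic depth with $S\le m$ weights, it is $1/n+S/(m\sqrt n)$. In the middle phase, these rates are polynomially faster than any bound obtainable from the existing VC-type oracle inequality for least-squares estimators.

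*MSC:* Primary 62R10, 62G05; secondary 62C20.
*Keywords:* Functional data, minimax rate, ReLU neural networks, phase transition.

## 1. Introduction

Functional data analysis treats the record of each subject as a sample path of a stochastic process. The covariance function of this process determines its principal components and enters most regression and prediction methods. In practice it must be estimated from finitely many noisy values of each path.

Let $X_1,\dots,X_n$ be independent copies of a centered process on $\mathcal T=[0,1]^d$ with covariance function $K^\circ$. The data are the random locations $T_{ij}$ and the values
$$
Y_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1}
$$

Classical estimators smooth the pooled products $Y_{ij}Y_{ik}$ (Yao, Müller and Wang, 2005; Zhang and Wang, 2016), or smooth each path first (Hall, Müller and Wang, 2006). Sharp rates are known under regularity conditions relative to one reproducing kernel Hilbert space (RKHS) (Cai and Yuan, 2010; Gupta and Sriperumbudur, 2026), and relative to one sieve (Yan and Yao, 2026).

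For multidimensional domains, Sarkar and Panaretos (2022) proposed neural network estimators. Terada and Yara (2026, Corollary 3.5) bounded the risk of the least-squares (LS) estimator over a general class $\mathcal K$, up to logarithmic factors, by
$$
\inf_{K\in\mathcal K}\|K-K^\circ\|_2^2+\frac1n+\frac{\mathrm{VCdim}(\mathcal K)\log(nm)}{nm}. \tag{2}
$$
They deduced that deep learning can avoid the curse of dimensionality under anisotropic smoothness. They also noted that the directions of smoothness may be unknown, since the argument covers $K^\circ(s,t)=H(As+b,At+b)$. This is a version of the affine composition model of Suzuki and Nitanda (2021).

That model has a single matrix $A$ for the whole population. Yet the orientation of a texture, a fibre or a weather front varies from one sample to the next. It is therefore natural to ask: *does the curse of dimensionality return when each subject has its own directions?* In this case $X_i(t)=g_i(A_it+b_i)$. Every path is as simple as before, but $K^\circ$ is a mixture over $A$ and need have no preferred direction.

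In this paper, we show that the curse returns when $m$ is small and that repeated measurements remove it again. Let $\alpha$ be the lowest directional smoothness of the paths, and let $q<2\alpha$ be their effective dimension. Up to logarithmic factors, the minimax risk is
$$
\frac1n+\min\Big\{(nm)^{-\frac{2\alpha+d-q}{2\alpha+2d-q}},\ n^{-1/2}\,m^{-1+\frac q{4\alpha}}\Big\}.
$$
The second term in the minimum does not involve $d$, and it decreases faster in $m$ than in $n$. We also find the minimax rate when each path is its own ReLU network. For general path classes with sufficiently small polynomial entropy, we show that the parametric rate is reached once the regression error for a single path falls to $n^{-1/4}$. In the new phase, no choice of $\mathcal K$ in (2) gives the minimax rate.

The closest results of which we are aware concern Gaussian models. Cai and Low (2004) studied linear functionals over nonconvex sets, and Collier, Comminges and Tsybakov (2017) obtained the sharp rate, with its elbow at $\sqrt n$, for the sum of a sparse vector. Collier and Dalalyan (2017) estimated the sum of $n$ vectors, most of which vanish, by scanning subsets of the observations. Our main estimator extends this scanning idea to arbitrary, overlapping function spaces. The loss of structure under convex hulls is the mechanism behind the lower bounds for linear regression estimators of Hayakawa and Suzuki (2020) and Suzuki and Nitanda (2021). An exponent of the same form as our first one appears in the latter paper.

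Section 2 gives the setting, Section 3 the general risk bound, and Section 4 the minimax rates and comparisons. Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Model and minimax risk

We work in model (1) with $n,m\ge2$. The $T_{ij}$ are uniform on $\mathcal T$, the process is jointly measurable, and all the $X_i$, $T_{ij}$ and $\epsilon_{ij}$ are independent.

**Assumption 1** (Boundedness). $\|X_i\|_\infty\le1$ almost surely.

**Assumption 2** (Sub-Gaussian noise). For a fixed $\sigma>0$ and all $x\in\mathbb R$, $\mathbb E e^{x\epsilon_{ij}}\le e^{x^2\sigma^2/2}$.

For a class $\mathcal F$ of functions bounded by one, define
$$
\mathfrak R_{nm}(\mathcal F):=\inf_{\widehat K}\,\sup\,\mathbb E\|\widehat K-K^\circ\|_2^2 .
$$
The supremum is over all centered processes with paths in $\mathcal F$ and all noise laws satisfying Assumption 2.

We write $|\cdot|$ for the Euclidean norm and $(\phi\otimes\phi')(s,t):=\phi(s)\phi'(t)^\top$. For a scalar or matrix-valued $\Psi$, let $\langle K,\Psi\rangle:=\iint K\Psi$. The letters $c,C$ and the symbols $\lesssim,\asymp$ denote positive constants that may depend on fixed model parameters, but not on $n$, $m$ or the size of a network. All minimizers are chosen measurably.

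For $\mathbf f=(f_1,\dots,f_n)$, put $K_{\mathbf f}:=n^{-1}\sum_if_i\otimes f_i$. The unobserved sample covariance $K_n:=n^{-1}\sum_iX_i\otimes X_i$ satisfies
$$
\mathbb E\|K_n-K^\circ\|_2^2\le1/n. \tag{3}
$$
Let $M:=\max(1,\lfloor m/3\rfloor)$, so that $m/5\le M\le m/2$. As in the analysis of Terada and Yara (2026), we use disjoint pairs of measurements:
$$
\mathbb Y(\Psi):=\frac1{nM}\sum_{i=1}^n\sum_{j=1}^MY_{ij}Y_{i,M+j}\,\Psi(T_{ij},T_{i,M+j}).
$$
Given the paths, the summands are independent and $\mathbb Y(\Psi)$ has mean $\langle K_n,\Psi\rangle$.

### 2.2. Difficulty caused by subject-specific structure

Pooling treats the products $Y_{ij}Y_{ik}$ as regression data for $K^\circ$. Here $K^\circ$ is a mixture of the functions $f\otimes f$ with $f\in\mathcal F$. When $\mathcal F$ is not convex, the set of mixtures can be far more complex than $\mathcal F$.

Smoothing each path does use the simplicity of $\mathcal F$. If $\tilde f_i$ estimates $X_i$ with error $r_i=X_i-\tilde f_i$, then
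$$
K_n-K_{\tilde{\mathbf f}}=\frac1n\sum_i(\tilde f_i\otimes r_i+r_i\otimes\tilde f_i)+\frac1n\sum_ir_i\otimes r_i .
$$
For a linear smoother, the noise in the $r_i$ is centered and can cancel across subjects. This is no longer guaranteed once the structure of each subject is selected from its own data.

We enforce the cancellation by testing it under every assignment of structures to subjects. The price per subject is the logarithm of the number of structures, however many linear coefficients each structure has.

## 3. A theory for subject-specific function spaces

Let $\Theta$ be a finite set. For each $\theta\in\Theta$, let $\Phi_\theta$ be a known measurable feature map on $\mathcal T$, of dimension at most $(nm)^2$, with $|\Phi_\theta(t)|\le1$. The union of the corresponding RKHS unit balls is
$$
\mathcal B:=\{a^\top\Phi_\theta:\ |a|\le1,\ \theta\in\Theta\}.
$$

**Assumption 3** (Subject-specific RKHS). $\min_{f\in\mathcal B}\|X_i-f\|_2\le2/(nm)$ almost surely.

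The bound on the dimension is harmless. If a continuous kernel satisfies $\kappa(t,t)\le1$, its $j$th eigenvalue is at most $1/j$. Truncating its Mercer expansion after $(nm)^2$ terms therefore moves each element of the unit ball by at most $1/(nm)$ in $L^2$.

For a feature map $\Phi$ with Gram matrix $\Gamma=\int\Phi\Phi^\top$, and for $\nu>0$, define
$$
\Phi^\nu:=(\Gamma+\nu I)^{-1/2}\Phi,\qquad N_\Phi(\nu):=\operatorname{tr}\{\Gamma(\Gamma+\nu I)^{-1}\}.
$$
The latter is the usual effective dimension (Caponnetto and De Vito, 2007). It is subadditive under sums of kernels, because matrix inversion reverses the positive semidefinite order. We have $\int\Phi^\nu\Phi^{\nu\top}\preceq I$, $\int|\Phi^\nu|^2=N_\Phi(\nu)$ and $|\Phi^\nu|^2\le|\Phi|^2/\nu$. Moreover, with $x=(\Gamma+\nu I)^{1/2}a$,
$$
a^\top\Phi=x^\top\Phi^\nu,\qquad |x|^2=\|a^\top\Phi\|_2^2+\nu|a|^2 . \tag{4}
$$

Set
$$
h:=\log(nm|\Theta|),\quad \mu:=\min\Big(1,\frac{480h}m\Big),\quad N:=1\vee\max_\theta N_{\Phi_\theta}(\mu),\quad \tau:=\sqrt{\frac{Nh}{nm}}+\frac h{\mu nm}.
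$$
Note that $N\le1/\mu$. For $\vartheta=(\theta,\theta')\in\Theta^2$, let $\Phi_\vartheta$ stack $\Phi_\theta$ and $\Phi_{\theta'}$, and put $\phi_\vartheta:=\Phi_\vartheta^\mu$ and $\Sigma_\vartheta:=\int\phi_\vartheta\phi_\vartheta^\top$. Then $\operatorname{tr}\Sigma_\vartheta\le2N$ and $|\phi_\vartheta|^2\le2/\mu$. Every difference of two elements of $\mathcal B$ has the form $a^\top\Phi_\vartheta$ with $|a|^2\le2$.

The estimator has three ingredients.

*Pilot fits.* If $\mu<1$, let $\tilde f_i$ be the LS fit over $\mathcal B$ to the measurements $j=2M+1,\dots,3M$ of subject $i$. If $\mu=1$, let $\tilde f_i=0$.

*Ridge fits to residuals.* For $f\in\mathcal B$, define
$$
H_{i\vartheta}:=\frac1M\sum_{j=1}^M\phi_\vartheta(T_{ij})\phi_\vartheta(T_{ij})^\top+I-\Sigma_\vartheta,\qquad
v_{i\vartheta}(f):=H_{i\vartheta}^{-1}\frac1M\sum_{j=1}^M\{Y_{ij}-f(T_{ij})\}\phi_\vartheta(T_{ij}).
$$

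*Averaging over subjects.* For an assignment $\boldsymbol\vartheta\in(\Theta^2)^n$, define linear maps into $L^2(\mathcal T^2)$ by
$$
U_{\boldsymbol\vartheta}(x_1,\dots,x_n):=\frac1{\sqrt n}\sum_i\tilde f_i\otimes(x_i^\top\phi_{\vartheta_i}),\qquad
V_{\boldsymbol\vartheta}:=\Big(U_{\boldsymbol\vartheta}U_{\boldsymbol\vartheta}^*+\frac1{n\mu}I\Big)^{-1/2}U_{\boldsymbol\vartheta}.
$$
Since $\|U_{\boldsymbol\vartheta}\|_{\rm HS}^2\le2N\le2/\mu$,
$$
\|V_{\boldsymbol\vartheta}\|_{\rm op}\le1,\qquad \|V_{\boldsymbol\vartheta}\|_{\rm HS}^2\le2n. \tag{5}
$$

**Definition 3.1** (Joint estimator). For $\mathbf f\in\mathcal B^n$, let
$$
\begin{aligned}
\mathcal L_1(\mathbf f)&:=\frac1n\sum_i\|f_i-\tilde f_i\|_2^2,\\
\mathcal L_2(\mathbf f)&:=\max_{\vartheta,\vartheta'}\big\|\mathbb Y(\phi_\vartheta\otimes\phi_{\vartheta'})-\langle K_{\mathbf f},\phi_\vartheta\otimes\phi_{\vartheta'}\rangle\big\|_{\rm op},\\
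\mathcal L_3(\mathbf f)&:=\frac1{\sqrt n}\max_{\boldsymbol\vartheta}\big\|V_{\boldsymbol\vartheta}\big(v_{1\vartheta_1}(f_1),\dots,v_{n\vartheta_n}(f_n)\big)\big\|_2 .
\end{aligned}
$$
The joint estimator is $\widehat K_n:=K_{\hat{\mathbf f}}$, where $\hat{\mathbf f}$ minimizes $\mathcal L:=(\mathcal L_1+\mathcal L_3)/\sqrt\mu+\mathcal L_2/\tau$ over $\mathcal B^n$.

The first loss fits each subject. The second matches pooled moments in the manner of the matrix Dantzig selector (Candès and Plan, 2011). The third requires the residuals to cancel across subjects. The estimator is positive semidefinite by construction.

The key lemma is deterministic. It shows that the three losses determine the average $K_{\mathbf f}$ much more accurately than they determine the individual paths.

**Lemma 3.2** (Stability). *Suppose that $H_{i\vartheta}\succeq I/3$ for all $i$ and $\vartheta$. If $\zeta\ge1$ and $\mathbf f,\mathbf f'\in\mathcal B^n$ satisfy $\mathcal L(\mathbf f)\vee\mathcal L(\mathbf f')\le\zeta$, then, for an absolute constant $C$,*
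$$
\|K_{\mathbf f}-K_{\mathbf f'}\|_2^2\le C\zeta^2\big(1/n+\sqrt\mu\,\tau\big).
$$

**Theorem 3.3.** *Under Assumptions 1–3, with $C$ depending only on $\sigma$,*
$$
\mathbb E\|\widehat K_n-K^\circ\|_2^2\le C\bigg\{\frac1n+\sqrt{\frac{\mu Nh}{nm}}\bigg\}.
$$
*In particular, the second term is at most a constant times $h\sqrt N/(m\sqrt n)$.*

Here $h$ measures the nonlinear part of a path and $N$ its linear part. The linear part enters only through $\sqrt N$. Nothing is assumed about how the subjects are distributed over the spaces, or about the angles between the spaces.

## 4. Minimax rates

### 4.1. Rates for subject-specific directions

Let $\tilde d\le d$ and $\beta\in(0,\infty)^{\tilde d}$, and put
$$
\alpha:=\min_j\beta_j,\qquad q:=\sum_j\frac\alpha{\beta_j}\in[1,\tilde d].
$$
The smoothness index $\tilde\beta$ of Terada and Yara (2026) equals $\alpha/q$. We assume $2\alpha>q$, which makes the paths bounded.

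For $z\in\mathbb Z^{\tilde d}$, let $\Omega_z:=1+\sum_j|z_j|^{2\beta_j}$. Let $\mathcal W^\beta$ consist of the real functions $g(x)=\sum_z\hat g_ze^{\mathrm iz\cdot x}$ with $\sum_z\Omega_z|\hat g_z|^2\le R^2$. This is a ball in the periodic anisotropic Besov space $B^\beta_{2,2}$. We fix $R>0$ with $R^2\sum_z\Omega_z^{-1}\le1$; other radii follow by rescaling the data.

Fix $a_0>0$, and let $\mathcal A$ be the set of $\tilde d\times d$ matrices whose $\tilde d$ singular values lie in $[a_0/2,2a_0]$. Define
$$
\mathcal F_{\rm aff}:=\{t\mapsto g(At+b):\ g\in\mathcal W^\beta,\ A\in\mathcal A,\ b\in\mathbb R^{\tilde d}\}.
$$

**Theorem 4.1.** *Let*
$$
\gamma:=\frac{2\alpha+d-q}{2\alpha+2d-q},\qquad r_{nm}:=\min\big\{(nm)^{-\gamma},\ n^{-1/2}m^{-1+q/(4\alpha)}\big\}.
$$
*For all $n,m\ge2$,*
$$
c\Big(\frac1n+r_{nm}\Big)\le\mathfrak R_{nm}(\mathcal F_{\rm aff})\le C\Big(\frac1n+r_{nm}\log^{3/2}(nm)\Big).
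$$

When $d>2\alpha$ there are three phases. Logarithmic factors are omitted in the table.

| Number of measurements | Minimax risk |
|---|---|
| $m\le n^{2\alpha/(2d-q)}$ | $(nm)^{-\gamma}$ |
| $n^{2\alpha/(2d-q)}\le m\le n^{2\alpha/(4\alpha-q)}$ | $n^{-1/2}m^{-1+q/(4\alpha)}$ |
| $m\ge n^{2\alpha/(4\alpha-q)}$ | $n^{-1}$ |

When $d\le2\alpha$, the middle phase is absent. The joint estimator attains the second term of $r_{nm}$, and a pooled blockwise estimator attains the first.

The middle rate can be explained as follows. At frequency $\omega=m^{1/(2\alpha)}$, a path can carry energy $1/m$, which is too little to reveal its direction. If the subjects are spread over $k$ directions, the population signal has squared norm $1/(mk)$. Estimating its $k\omega^q$ coefficients costs $k\omega^q/(nm)$. The two quantities agree at $m^{-1}\sqrt{\omega^q/n}$.

### 4.2. Rates for subject-specific networks and general path classes

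Let $\mathcal F_{\rm NN}(L,S)$ consist of the functions on $\mathcal T$, bounded by one, that are computed by a ReLU network with at most $L$ hidden layers and at most $S$ nonzero weights and biases. Both the weights and the sparsity pattern may vary between subjects.

**Theorem 4.2.** *There is an absolute constant $C_0$ such that, if $C_0\log(nm)\le L\le S\le nm$, then*
$$
c\Big(\frac1n+\frac{r'_{nm}}{\log(nm)}\Big)\le\mathfrak R_{nm}(\mathcal F_{\rm NN}(L,S))\le C\Big(\frac1n+r'_{nm}\,L\log^2(nm)\Big),
$$
*where*
$$
r'_{nm}:=\min\bigg\{\sqrt{\frac S{nm}},\ \frac S{m\sqrt n}\bigg\}.
$$

For polylogarithmic depth the bounds match up to logarithms. The transitions occur at $m\asymp S$ and $m\asymp S\sqrt n$. The middle rate is the regression rate $S/m$ for one path, divided by $\sqrt n$. The next theorem shows that this upper bound holds much more generally, for instance for subject-specific compositions of sufficiently smooth Hölder functions.

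**Theorem 4.3.** *Let $s>1/2$, and let $\mathcal F$ be bounded by one. Suppose that, for every $\varepsilon\in(0,1]$, $\mathcal F$ contains an $\varepsilon$-net in the supremum norm of log-cardinality at most $C_1\varepsilon^{-1/s}$. Then*
$$
\mathfrak R_{nm}(\mathcal F)\le C\Big(\frac1n+\frac{m^{-2s/(2s+1)}}{\sqrt n}\Big).
$$
*Conversely, for every $n,m\ge2$ there is such a class, with $C_1$ depending only on $s$, for which*
$$
\mathfrak R_{nm}(\mathcal F)\ge c\Big(\frac1n+\frac{m^{-2s/(2s+1)}}{\sqrt n\,\log^{2s}n}\Big).
$$

A single path in such a class can be recovered with $L^2$ error $m^{-s/(2s+1)}$. The parametric rate is therefore attained once this error is at most $n^{-1/4}$, and the exponent $1/4$ cannot be lowered in general.

### 4.3. Comparison with other estimators

The bound (2) cannot reproduce the middle phases.

**Proposition 4.4.** *Let $\mathcal K$ be any class bounded by a fixed constant, with pseudo-dimension $\mathrm{VCdim}(\mathcal K)\ge1$. The supremum of (2) over centered processes with paths in $\mathcal F_{\rm aff}$ is at least $c(nm)^{-\gamma}$. In the setting of Theorem 4.2, the corresponding supremum is at least $c\{S/(nm\log(nm))\}^{1/2}$.*

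This is a statement about the bound (2), not a lower bound on the risk of every LS estimator.

As an example, take single-index paths with two derivatives, so that $q=1$ and $\alpha=2$, and let $d\ge5$. Ignoring logarithms, the risk $1/n$ is reached at the following sampling frequencies.

| Setting and method | Required $m$ |
|---|---|
| One known direction (Cai and Yuan, 2010) | $n^{1/4}$ |
| Own directions, averaging individual fits with squared error $m^{-4/5}$ (triangle inequality) | $n^{5/4}$ |
| Own directions, bound (2) with any class | at least $n^{d/(d+3)}$ |
| Own directions, joint estimator (minimax optimal) | $n^{4/7}$ |

## 5. Conclusion

We have determined, up to logarithmic factors, the cost of letting each subject have its own directions of smoothness or its own network. With sparse observations, the curse of dimensionality returns. With more measurements per subject, the exponents no longer depend on the ambient dimension, and this happens before the parametric regime begins.

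Our estimators establish statistical limits. They use exhaustive searches and knowledge of the path class, and we assumed bounded paths. Whether the middle phase can be attained in polynomial time, and what the exact logarithmic factors are, remain open.

## Appendix A. Proof of the key lemma (Lemma 3.2)

Let $\Delta:=K_{\mathbf f}-K_{\mathbf f'}$, $e_i:=f_i-f_i'$, $r_i:=f_i-\tilde f_i$ and $r_i':=f_i'-\tilde f_i$. Since $\Delta$ is symmetric,
$$
\|\Delta\|_2^2=\frac2n\sum_i\langle\Delta,\tilde f_i\otimes e_i\rangle+\frac1n\sum_i\langle\Delta,r_i\otimes r_i-r_i'\otimes r_i'\rangle. \tag{6}
$$
The bounds on $\mathcal L_2$ give
$$
\max_{\vartheta,\vartheta'}\|\langle\Delta,\phi_\vartheta\otimes\phi_{\vartheta'}\rangle\|_{\rm op}\le2\zeta\tau. \tag{7}
$$

**Step 1 (Quadratic terms).** By (4) and (7), $|\langle\Delta,r_i\otimes r_i\rangle|\le2\zeta\tau(\|r_i\|_2^2+2\mu)$, and likewise for $r_i'$. Since $\mathcal L_1\le\zeta\sqrt\mu$ and $\mu\le1$, the second term of (6) is at most $12\zeta^2\sqrt\mu\,\tau$.

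**Step 2 (Linear term).** Write $e_i=a_i^\top\Phi_{\vartheta_i}=x_i^\top\phi_{\vartheta_i}$ as in (4), with $|a_i|^2\le2$. Let $U,V$ correspond to this assignment, and put $\mathbf x=(x_1,\dots,x_n)$. By the definition of the ridge fits,
$$
x_i=v_{i\vartheta_i}(f_i')-v_{i\vartheta_i}(f_i)+H_{i\vartheta_i}^{-1}(I-\Sigma_{\vartheta_i})x_i .
$$
We have $0\preceq I-\Sigma_{\vartheta_i}\preceq I$ and $x_i^\top(I-\Sigma_{\vartheta_i})x_i=\mu|a_i|^2$. The last vector in the display therefore has norm at most $3\sqrt{2\mu}$. The bounds on $\mathcal L_3$ and (5) yield
$$
\|V\mathbf x\|_2\le\sqrt n\,(2\zeta\sqrt\mu+3\sqrt{2\mu})\le7\zeta\sqrt{n\mu}.
$$
Consequently,
$$
\frac1n\sum_i\langle\Delta,\tilde f_i\otimes e_i\rangle
=\frac1{\sqrt n}\Big\langle\Big(UU^*+\frac I{n\mu}\Big)^{1/2}\Delta,V\mathbf x\Big\rangle
\le7\zeta\Big(\sqrt\mu\,|U^*\Delta|+\frac{\|\Delta\|_2}{\sqrt n}\Big).
$$
By (4), each $\tilde f_i$ equals $y^\top\phi_\vartheta$ for some $\vartheta$ and some $y$ with $|y|^2\le2$. Hence (7) gives
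$$
|U^*\Delta|^2=\frac1n\sum_i|\langle\Delta,\tilde f_i\otimes\phi_{\vartheta_i}\rangle|^2\le8\zeta^2\tau^2.
$$

Substituting into (6), we obtain $\|\Delta\|_2^2\le14\zeta n^{-1/2}\|\Delta\|_2+52\zeta^2\sqrt\mu\,\tau$. Young's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 3.3

The technical lemmas used from here on are stated in Appendix G.

Let $f_i^\circ\in\mathcal B$ be nearest to $X_i$ in $L^2$, and put $\eta_i:=X_i-f_i^\circ$. Then
$$
\|K_n-K_{\mathbf f^\circ}\|_2\le4/(nm). \tag{8}
$$
Lemma G.2, with $B=2/\mu$ and $\ell\lesssim h$, and (8) give $\mathbb E\mathcal L_2(\mathbf f^\circ)^2\le C\tau^2$. We shall find an event $\mathcal E$ of probability at least $1-C/n$ on which
$$
H_{i\vartheta}\succeq I/3\ \text{ for all }i,\vartheta,\qquad \mathcal L_1(\mathbf f^\circ)+\mathcal L_3(\mathbf f^\circ)\le C\sqrt\mu. \tag{9}
$$
If $\mu=1$, then (9) always holds, since $I-\Sigma_\vartheta\succeq I/3$, $\mathcal L_1\le1$ and $\mathcal L_3=0$. In Steps 1–3 we assume $\mu=480h/m<1$.

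**Step 1 (Design).** Let $H'_{i\vartheta}$ be the analogue of $H_{i\vartheta}$ for the pilot measurements. Each of these matrices has mean $I$ and dimension at most $2(nm)^2$. Each is a sum of independent positive semidefinite matrices of norm at most $3/(\mu M)$. Since $\mu M/24\ge4h$, Lemma G.1(b) shows that all of them dominate $I/2$, except with probability
$$
4n|\Theta|^2(nm)^2e^{-4h}\le1/n.
$$
By Markov's inequality, except with probability $12/(nm)$,
$$
\frac1M\sum_{j\le3M}\eta_i(T_{ij})^2\le\frac1m\quad\text{for all }i. \tag{10}
$$
We work on these events, which do not involve the noise.

**Step 2 (Control of $\mathcal L_1$).** Write $e=\tilde f_i-f_i^\circ=a^\top\Phi_\vartheta=x^\top\phi_\vartheta$, with $|a|^2\le2$. Let $\|\cdot\|_M$ be the empirical norm on the pilot locations. The LS property and (10) give
$$
\|e\|_M^2\le2\sqrt2\,\Big|\frac1M\sum_{j=2M+1}^{3M}\epsilon_{ij}\Phi_\vartheta(T_{ij})\Big|+\frac4{\sqrt m}.
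$$
The linear map acting on the noise has squared Hilbert–Schmidt norm at most $2/M$. Apply Lemma G.1(a) with deviation level $2h$, and take a union bound over $i$ and $\vartheta$. Except with probability $1/n$, the right-hand side is at most $C\sqrt\mu$ for all $i$ and $\vartheta$. Then
$$
\|e\|_2^2\le|x|^2\le2x^\top H'_{i\vartheta}x=2(\|e\|_M^2+\mu|a|^2)\le C\sqrt\mu .
$$

**Step 3 (Control of $\mathcal L_3$).** Condition on the paths, all locations and the pilot noise. This fixes every $V_{\boldsymbol\vartheta}$. Write
$$
v_{i\vartheta}(f_i^\circ)=B_{i\vartheta}\big(\epsilon_{ij}+\eta_i(T_{ij})\big)_{j\le M},\qquad B_{i\vartheta}:=M^{-1}H_{i\vartheta}^{-1}\big(\phi_\vartheta(T_{i1}),\dots,\phi_\vartheta(T_{iM})\big).
$$
We have $B_{i\vartheta}B_{i\vartheta}^\top\preceq H_{i\vartheta}^{-1}/M\preceq2I/M$. By (5) and (10), the functions $\eta_i$ contribute at most $\sqrt{2/m}$ to $\mathcal L_3$.

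The noise enters through $V_{\boldsymbol\vartheta}\operatorname{diag}(B_{i\vartheta_i})$. By (5), this map has squared operator norm at most $2/M$ and squared Hilbert–Schmidt norm at most $4n/M$. By Lemma G.1(a) with deviation level $2nh$, the image of the noise has squared norm at most $Cnh/M$ for all $\boldsymbol\vartheta$, except with probability
$$
|\Theta|^{2n}e^{-2nh}\le1/n.
$$
This proves (9).

**Step 4 (Conclusion).** On $\mathcal E$, apply Lemma 3.2 to $\hat{\mathbf f}$ and $\mathbf f^\circ$ with $\zeta=1\vee\mathcal L(\mathbf f^\circ)$. We have shown that $\mathbb E[\zeta^2\mathbf 1_{\mathcal E}]\le C$. Outside $\mathcal E$ the loss is at most $4$. Together with (3) and (8), this gives
$$
\mathbb E\|\widehat K_n-K^\circ\|_2^2\le C\bigg\{\frac1n+\sqrt{\frac{\mu Nh}{nm}}+\frac h{\sqrt\mu\,nm}\bigg\}.
$$
If $\mu<1$, the last term is at most $1/n$. If $\mu=1$ and $h\le nm$, it is at most the middle term. If $h>nm$, the theorem is trivial. ∎

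## Appendix C. Proof of Theorem 4.1

**Step 1 (Reduction to Assumption 3).** The shift $b$ can be absorbed into $g$. For fixed $A$, the functions $g(A\,\cdot)$ form the unit ball of the RKHS with kernel
$$
\kappa_A(s,t)=R^2\sum_z\Omega_z^{-1}\cos\{z\cdot A(s-t)\}.
$$
For $y\ge1$, we have $\#\{z:\Omega_z\le y\}\lesssim y^{q/(2\alpha)}$, and hence $\sum_{\Omega_z>y}\Omega_z^{-1}\lesssim y^{q/(2\alpha)-1}$. Split $\kappa_A$ at $\Omega_z=1/\nu$. Bound the effective dimension of the first part by its rank, and that of the second by its trace divided by $\nu$. For the truncated Mercer features $\Phi_A$ of $\kappa_A$, this gives
$$
N_{\Phi_A}(\nu)\lesssim\nu^{-q/(2\alpha)},\qquad0<\nu\le1. \tag{11}
$$

Since $|z|^{2\alpha}\lesssim\Omega_z$, the series $\sum_z|z|^{2\upsilon}/\Omega_z$ converges for $0<\upsilon<\min(1,\alpha-q/2)$. By the Cauchy–Schwarz inequality, $\mathcal W^\beta$ is uniformly $\upsilon$-Hölder. Thus Assumption 3 holds when $\Theta$ is an $(nm)^{-C}$-net of $\mathcal A$ with $C$ large, and $h\asymp\log(nm)$. Theorem 3.3 and (11) give
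$$
\mathfrak R_{nm}(\mathcal F_{\rm aff})\lesssim n^{-1}+n^{-1/2}m^{-1+q/(4\alpha)}\log(nm).
$$

**Step 2 (The pooled upper bound).** Fix an integer $r>\alpha$. Let $P_l$ be the $L^2$ projection onto piecewise polynomials of degree less than $r$ on dyadic cubes of side $2^{-l}$. Put $Q_0=P_0$ and $Q_l=P_l-P_{l-1}$. The $Q_l$ are mutually orthogonal projections of rank $O(2^{ld})$, and they are uniformly bounded on $L^\infty$.

For $A\in\mathcal A$, the vector $AT_{ij}$ has bounded density and bounded support, uniformly in $A$. Hence $\|g(A\,\cdot)\|_2^2\lesssim\sum_z|\hat g_z|^2$. Split $g\in\mathcal W^\beta$ at $|z|=2^l$. After composition with $A$, the high-frequency part has norm $O(2^{-l\alpha})$. The derivatives of order $r$ of the low-frequency part have norm $O(2^{l(r-\alpha)})$. The Bramble–Hilbert inequality $\|f-P_lf\|_2\lesssim2^{-lr}\|\nabla^rf\|_2$ now gives
$$
\|f-P_lf\|_2\lesssim2^{-l\alpha},\qquad f\in\mathcal F_{\rm aff}. \tag{12}
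$$

Let $J:=\lceil(\log_2n)/(2\alpha)\rceil$ and $\omega:=(nm)^{1/(2\alpha+2d-q)}$. We estimate the orthogonal blocks $K_n^{ll'}:=(Q_l\otimes Q_{l'})K_n$ separately.

(i) If $l\vee l'>J$, we use zero. By (12), the total squared error is $O(1/n)$.

(ii) If $l,l'\le J$ and $2^{l+l'}\le\omega$, we use $\sum_\Psi\mathbb Y(\Psi)\Psi$, where $\Psi$ runs over an orthonormal basis of the block. Given the paths, each coefficient is unbiased and has variance $O(1/(nm))$. The total risk is of order at most
$$
\frac{\omega^d\log(nm)}{nm}=(nm)^{-\gamma}\log(nm).
$$

(iii) For the remaining blocks we use a convex aggregation argument, as in Juditsky and Nemirovski (2000). Let $\mathcal B'$ be the set of $f\in\mathcal B$ within $L^2$ distance $2/(nm)$ of $\mathcal F_{\rm aff}$. It contains the functions $f_i^\circ$ of Appendix B. Put $\phi_{\theta l}:=(Q_l\Phi_\theta)^{\nu_l}$ with $\nu_l=2^{-2l\alpha}$. Projection decreases the Gram matrix, so (11) and the $L^\infty$ bound on $Q_l$ give
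$$
\textstyle\int|\phi_{\theta l}|^2\lesssim2^{lq},\qquad|\phi_{\theta l}|\lesssim2^{l\alpha}.
$$
If $f=a^\top\Phi_\theta\in\mathcal B'$ with $|a|\le1$, and $l\le J$, then (4) and (12) show that $Q_lf=x^\top\phi_{\theta l}$ with $|x|\lesssim2^{-l\alpha}$.

For the block $(l,l')$, let $\hat{\mathbf f}$ minimize over $(\mathcal B')^n$ the loss
$$
\mathcal L_{ll'}(\mathbf f):=\max_\theta\|\mathbb Y(\phi_{\theta l}\otimes\phi_{\theta l'})-\langle K_{\mathbf f},\phi_{\theta l}\otimes\phi_{\theta l'}\rangle\|_{\rm op},
$$
and use $K_{\hat{\mathbf f}}^{ll'}$. For $\Delta:=K_{\hat{\mathbf f}}^{ll'}-K_{\mathbf f^\circ}^{ll'}$,
$$
\|\Delta\|_2^2=\frac1n\sum_i\langle\Delta,Q_l\hat f_i\otimes Q_{l'}\hat f_i-Q_lf_i^\circ\otimes Q_{l'}f_i^\circ\rangle\lesssim2^{-(l+l')\alpha}\mathcal L_{ll'}(\mathbf f^\circ).
$$
Lemma G.2 and (8) yield
$$
\mathbb E\|\Delta\|_2^2\lesssim2^{-(l+l')(\alpha-q/2)}\sqrt{\frac h{nm}}+\frac h{nm}.
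$$
There are at most $J+1$ blocks for each value of $l+l'$. Their total contribution is therefore of order at most
$$
J\omega^{-\alpha+q/2}\sqrt{\frac h{nm}}+\frac{J^2h}{nm}\lesssim(nm)^{-\gamma}\log^{3/2}(nm).
$$

Combining (i)–(iii) with (3) and (8) completes the upper bound.

**Step 3 (A family of directions).** We may assume $\beta_1=\alpha$. Given $\omega\ge1$, put $\omega_j=\omega^{\alpha/\beta_j}$ for $j\le\tilde d$ and $\omega_j=1$ for $j>\tilde d$. Let $l\in\mathbb Z^d$ and $w=(w_2,\dots,w_d)$ range over
$$
\omega<l_1\le2\omega,\qquad0\le l_j<\omega_j,\qquad w_j\in\frac{2\omega_j}\omega\mathbb Z\cap\Big[0,\frac1{2\sqrt d}\Big]\qquad(2\le j\le d).
$$
There are $D\asymp\omega^q$ values of $l$ and $k_{\max}\asymp\omega^{d-q}$ values of $w$. Define
$$
A_wt:=a_0\Big(t_1+\sum_{j\ge2}w_jt_j,\ t_2,\dots,t_{\tilde d}\Big),\qquad \lambda_{wl}:=(l_1,\ l_1w_2+l_2,\dots,l_1w_d+l_d).
$$
Since $|w|\le1/2$, we have $A_w\in\mathcal A$. For a large fixed integer $G$, let
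$$
\psi_{wl}(t):=\cos(a_0G\,\lambda_{wl}\cdot t)=\cos\{G(l_1,\dots,l_{\tilde d})\cdot A_wt\}.
$$

The points $0$ and $\pm\lambda_{wl}$ are $1$-separated. The only case needing comment is $l_1=l_1'$ with $w_j\ne w_j'$, and there the $j$th coordinates differ by more than $2\omega_j-\omega_j\ge1$.

We next use the argument of Ingham (1936). If $\chi$ is smooth and compactly supported, its Fourier transform decays rapidly. Summing the off-diagonal terms by rows gives
$$
\int\chi(t)\Big|\sum_\lambda y_\lambda e^{\mathrm ia_0G\lambda\cdot t}\Big|^2dt=\Big(\int\chi+o(1)\Big)\sum_\lambda|y_\lambda|^2\qquad(G\to\infty),
$$
uniformly over $1$-separated sets. Apply this to nonzero functions $0\le\chi_-\le\mathbf 1_{\mathcal T}\le\chi_+$. For $G$ large, the $\psi_{wl}$ then satisfy the Riesz condition (14) of Lemma G.3, with constants independent of $\omega$.

All frequencies $z=G(l_1,\dots,l_{\tilde d})$ satisfy $\Omega_z\lesssim\omega^{2\alpha}$. Hence $\pm(R/2+\rho\sum_l\xi_{wl}\psi_{wl})\in\mathcal F_{\rm aff}$ for all signs $\xi_{wl}$, provided that
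$$
\rho^2=c\,\omega^{-2\alpha-q} \tag{13}
$$
with $c$ small.

**Step 4 (The lower bound).** If $m>n^{2\alpha/q}$, then $r_{nm}\le1/n$, and Lemma G.3(i) suffices. Otherwise take
$$
\omega:=\max\big\{(nm)^{1/(2\alpha+2d-q)},\ m^{1/(2\alpha)}\big\},\qquad k^*:=(nm\,\omega^{-2\alpha-q})^{1/2}.
$$
Then $1\le k^*\le\omega^{d-q}$, so we can retain $k\asymp k^*$ of the directions. With $\rho$ as in (13), we have $D\rho^2\lesssim c/m$ and $\rho^2\lesssim ck^2/(nm)$. For $c$ small, Lemma G.3(iii) with $u=1$ gives
$$
\mathfrak R_{nm}(\mathcal F_{\rm aff})\gtrsim\frac{D\rho^2}k\asymp\frac{\omega^{-\alpha+q/2}}{\sqrt{nm}}=r_{nm}.
$$
The term $1/n$ again follows from Lemma G.3(i). ∎

## Appendix D. Proof of Theorem 4.2

**Upper bound.** After unused units are deleted, each hidden layer has at most $S$ units. There are thus at most $e^{CS\log S}$ sparsity patterns. By Lemma G.1(e) and (f), $\mathcal F_{\rm NN}(L,S)$ contains a $1/(nm)$-net $\Theta$ in $L^2$ with $h\lesssim LS\log^2(nm)$. Use each element of the net as a one-dimensional feature map. Then $N=1$, and Theorem 3.3 gives the claim.

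**Lower bound.** We use the sawtooth system of Daubechies et al. (2022). Let
$$
\Lambda(x):=4\operatorname{dist}(x+\tfrac14,\mathbb Z)-1=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\{2\pi(2j+1)x\}.
$$
With $[\,\cdot\,]_0^1$ denoting clipping to $[0,1]$, put
$$
\psi_{bw}(t):=\sqrt u\,\Lambda\big(w\,[ut_1-b+1]_0^1\big),\qquad b=1,\dots,u,\quad w=1,\dots,k.
$$
These functions have mean zero, and different values of $b$ give essentially disjoint supports. For each fixed $j$, the functions $\sin\{2\pi(2j+1)wx\}$, $w\le k$, are orthogonal on $[0,1]$. Since $\sum_{j\ge1}(2j+1)^{-2}<1$, the triangle inequality gives (14) with absolute constants.

Let $\mathsf T(y)=2\min(y,1-y)$ be the tent map. If $2^{r-1}\ge k+1$, then
$$
\Lambda(x)=2\,\mathsf T^{\circ r}\big(2^{1-r}(x+\tfrac14)\big)-1,\qquad0\le x\le k.
$$
Hence, as in Telgarsky (2016), each $\psi_{bw}$ is a ReLU network of depth and size $O(\log(2k))$. Take $u:=\lfloor S/(C_0\log(nm))\rfloor$ with $C_0$ large. If $k\le nm$ and $u\rho^2\le1/4$, every function $\pm(1/2+\rho\sum_b\xi_{bw_b}\psi_{bw_b})$ belongs to $\mathcal F_{\rm NN}(L,S)$.

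Apply Lemma G.3 with $D=1$, $\rho^2=c/(u\vee m)$ and $k=\lceil\{nm/(u\vee m)\}^{1/2}\rceil$. The resulting lower bound is of order
$$
\frac1n+\frac u{\sqrt{nm(u\vee m)}}\gtrsim\frac1n+\frac{r'_{nm}}{\log(nm)}. \qquad∎
$$

## Appendix E. Proof of Theorem 4.3

Let $\delta:=m^{-s/(2s+1)}$, $\delta_l:=2^{-l}\delta$ and $h_l:=\delta_l^{-1/s}$, so that $h_0=m\delta^2$. Let $\mathcal F_l\subset\mathcal F$ be a $\delta_l$-net with $\log|\mathcal F_l|\le C_1h_l$. Let $J$ be the first index with $h_J\ge nm$, and let $f_i^\circ\in\mathcal F_J$ be nearest to $X_i$. Then
$$
\|K_n-K_{\mathbf f^\circ}\|_2\le2(nm)^{-s}\le2\delta/\sqrt n .
$$

**Step 1 (Pilot fits).** Let $\tilde f_i$ be the LS fit over $\mathcal F_0$ to all measurements of subject $i$. Given $X_i$, the variables $\{Y_{ij}-f(T_{ij})\}^2-\epsilon_{ij}^2$ have mean $\|f-X_i\|_2^2$. Their absolute moments of order $r\ge2$ are at most $r!\,C^r\|f-X_i\|_2^2$. By Bernstein's inequality, with probability at least $1-e^{-x}$, their average is within
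$$
\|f-X_i\|_2^2/2+C(h_0+x)/m
$$
of its mean for every $f\in\mathcal F_0$. Hence $\mathbb E\|\tilde f_i-X_i\|_2^2\le C\delta^2$.

**Step 2 (Chaining).** Write $\Psi_{gg'}:=g\otimes g-g'\otimes g'=(g-g')\otimes g+g'\otimes(g-g')$. For $\mathbf f\in\mathcal F_J^n$, define
$$
\mathcal L'(\mathbf f):=\frac1{n\delta}\sum_i\|f_i-\tilde f_i\|_2+\frac{\sqrt n}\delta\max_{g,g'\in\mathcal F_J}\frac{|\mathbb Y(\Psi_{gg'})-\langle K_{\mathbf f},\Psi_{gg'}\rangle|}{\|g-g'\|_2+\delta}.
$$
We claim that $\mathbb E\mathcal L'(\mathbf f^\circ)^2\le C$. Step 1 handles the first term. Since $\|\Psi_{gg'}\|_2\le2\|g-g'\|_2$, replacing $K_{\mathbf f^\circ}$ by $K_n$ changes the second term by at most $4$.

For $g=g_J\in\mathcal F_J$, let $g_{l-1}\in\mathcal F_{l-1}$ be nearest to $g_l$ in the supremum norm. Then
$$
\Psi_{gg'}=\Psi_{g_0g_0'}+\sum_{l=1}^J\big(\Psi_{g_lg_{l-1}}-\Psi_{g_l'g_{l-1}'}\big),\qquad\|g_0-g_0'\|_2\le\|g-g'\|_2+4\delta .
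$$
Apply Lemma G.2 with $p=N=1$ to the two products in each term. For the normalized functions $\Psi_{g_0g_0'}/(\|g_0-g_0'\|_2+\delta)$, take $B=2/\delta$. Their maximal deviation has root mean square of order at most
$$
\sqrt{\frac{h_0}{nm}}+\frac{h_0}{\delta nm}\le\frac{2\delta}{\sqrt n}.
$$
For $\Psi_{g_lg_{l-1}}/\delta_{l-1}$, take $B=1$. Since $h_l\lesssim nm$ and $s>1/2$, the sum of the maximal deviations of the links has root mean square of order at most
$$
\sum_{l=1}^J\delta_l\sqrt{\frac{h_l}{nm}}\lesssim\frac{\delta^2}{\sqrt n}.
$$
This proves the claim.

**Step 3 (Upper bound).** Let $\hat{\mathbf f}$ minimize $\mathcal L'$, and put $\zeta:=\mathcal L'(\mathbf f^\circ)$ and $\Delta:=K_{\hat{\mathbf f}}-K_{\mathbf f^\circ}$. Then
$$
\|\Delta\|_2^2=\frac1n\sum_i\langle\Delta,\Psi_{\hat f_if_i^\circ}\rangle\le\frac{2\zeta\delta}{\sqrt n}\Big(\frac1n\sum_i\|\hat f_i-f_i^\circ\|_2+\delta\Big)\le2\zeta(2\zeta+1)\frac{\delta^2}{\sqrt n}.
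$$
Take expectations, and use (3) and the bound on $\|K_n-K_{\mathbf f^\circ}\|_2$.

**Step 4 (Converse).** Use the functions $\psi_{bw}$ of Appendix D with
$$
u=\lceil m^{1/(2s+1)}\rceil,\qquad k=\lceil\sqrt n\rceil,\qquad\rho^2=c/(m\log^{2s}n).
$$
Let $\mathcal F$ consist of $0$, $\pm1/2$ and all $\pm(1/2+\rho\sum_b\xi_{bw_b}\psi_{bw_b})$. The three constants form an $\varepsilon$-net for $\varepsilon\ge\rho\sqrt u$. For smaller $\varepsilon$, we have $\log|\mathcal F|\lesssim u\log n\lesssim(\rho\sqrt u)^{-1/s}\le\varepsilon^{-1/s}$. The entropy condition therefore holds, and Lemma G.3 gives the stated lower bound. ∎

## Appendix F. Proof of Proposition 4.4

For $\mathcal F_{\rm aff}$, use Step 3 of Appendix C with $\omega=(nm)^{1/(2\alpha+2d-q)}$, $u=1$ and $k=k_{\max}$. For networks, use Appendix D with $D=1$, $\rho^2=1/(4u)$ and $k=\lceil\sqrt{nm/u}\rceil$. In both cases $\rho^2\asymp k^2/(nm)$, and the claimed lower bound is of order $P/(nm)$, where $P:=ukD$. We may assume $P\ge8$, since otherwise the last term of (2) suffices.

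By Lemma G.3(ii) and Lemma G.1(d), there are at least $2^{P/8}$ admissible covariance functions at mutual distance at least $4\varepsilon$, where $\varepsilon^2\asymp P/(nm)$. If one of them has distance at least $\varepsilon$ from $\mathcal K$, the first term of (2) gives the claim. Otherwise $\mathcal K$ contains a $2\varepsilon$-separated set of the same size. Lemma G.1(e) then gives $\mathrm{VCdim}(\mathcal K)\log(nm)\gtrsim P$. ∎

## Appendix G. Technical lemmas

The first lemma collects published results.

**Lemma G.1.**

(a) (Hsu, Kakade and Zhang, 2012.) *If $\epsilon$ has independent coordinates satisfying Assumption 2 and $B$ is a linear map into a Hilbert space, then $\|B\epsilon\|^2\le\sigma^2(2\|B\|_{\rm HS}^2+3x\|B\|_{\rm op}^2)$ with probability at least $1-e^{-x}$.*

(b) (Tropp, 2012, Theorem 1.1.) *Consider a sum, with mean $I$, of independent positive semidefinite $p\times p$ matrices of norm at most $B$. Its smallest eigenvalue is at most $1/2$ with probability at most $pe^{-1/(8B)}$.*

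(c) (Tropp, 2012, Theorem 6.2.) *Let $Z_1,\dots,Z_r$ be independent centered symmetric $p\times p$ matrices with $\mathbb EZ_i^j\preceq\frac12j!B^{j-2}vI$ for all $j\ge2$. Then $\mathbb P\{\lambda_{\max}(\sum_iZ_i)\ge x\}\le p\exp\{-x^2/(2rv+2Bx)\}$.*

(d) (Assouad and Varshamov–Gilbert; Tsybakov, 2009, Theorem 2.12 and Lemma 2.9.) *If laws indexed by $\{\pm1\}^P$ have squared Hellinger distance at most $1$ between neighbours, every estimator of the index has maximal expected Hamming loss at least $cP$. For $P\ge8$, the cube contains at least $2^{P/8}$ points at mutual Hamming distance at least $P/8$.*

(e) (Györfi et al., 2002, Theorem 9.4.) *In a class bounded by $B$ with pseudo-dimension $v\ge1$, every $\varepsilon$-separated set in $L^2$ has log-cardinality at most $Cv\log(2+B/\varepsilon)$.*

(f) (Bartlett et al., 2019.) *A fixed ReLU architecture with $L$ layers and $S\ge2$ parameters has pseudo-dimension at most $CLS\log S$.*

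**Lemma G.2.** *Let $\mathcal P$ be a finite set of pairs $(\phi,\phi')$ of vector-valued functions of dimension at most $p$. Suppose that $\int\phi\phi^\top\preceq I$ and $\int|\phi|^2\le N$, that the same holds for $\phi'$, and that $\sup|\phi|\sup|\phi'|\le B$. With $\ell:=\log(4p|\mathcal P|)$ and $C$ depending only on $\sigma$,*
$$
\mathbb E\max_{\mathcal P}\|\mathbb Y(\phi\otimes\phi')-\langle K_n,\phi\otimes\phi'\rangle\|_{\rm op}^2\le C\bigg(\sqrt{\frac{N\ell}{nm}}+\frac{B\ell}{nm}\bigg)^2 .
$$

**Lemma G.3.** *Let $\mathcal F$ be bounded by one and contain the constants $0$ and $\pm c_0$, where $c_0>0$.*

(i) *$\mathfrak R_{nm}(\mathcal F)\ge c/n$.*

*Suppose further that functions $\psi_{bwl}$, with $b\le u$, $w\le k$ and $l\le D$, satisfy*
$$
c_1|y|^2\le\Big\|y_0+\sum_{b,w,l}y_{bwl}\psi_{bwl}\Big\|_2^2\le c_2|y|^2\qquad\text{for all }y\in\mathbb R^{1+ukD}. \tag{14}
$$
*For $\xi\in\{\pm1\}^{ukD}$, put $g^\xi_{bw}:=\rho\sum_l\xi_{bwl}\psi_{bwl}$. Let $X=\varsigma(c_0+\sum_bg^\xi_{bw_b})$, where the sign $\varsigma$ and the indices $w_1,\dots,w_u$ are independent and uniform. Assume that all these paths belong to $\mathcal F$, and let $K_\xi$ be the covariance function of $X$. Then:*

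(ii) *$\|K_\xi-K_{\xi'}\|_2^2\ge c(\rho/k)^2d_H(\xi,\xi')$, where $d_H$ is the Hamming distance.*

(iii) *If $\rho^2\le c_*\min\{1/(mD),\,k^2/(nm)\}$, then $\mathfrak R_{nm}(\mathcal F)\ge c\,uD\rho^2/k$.*

*The positive constants $c$ and $c_*$ depend only on $c_0,c_1,c_2$ and $\sigma$.*

## Appendix H. Proofs of technical lemmas

### H.1. Proof of Lemma G.2

Condition on the paths. By symmetrization, at the cost of a factor $4$, we may replace each centered summand by $\varsigma YY'\phi(T)\phi'(T')^\top$ with an independent sign $\varsigma$. Let $Z$ be the symmetric dilation of this matrix. Its odd moments vanish, and
$$
Z^2=(YY')^2\operatorname{diag}\big(|\phi'(T')|^2\phi(T)\phi(T)^\top,\ |\phi(T)|^2\phi'(T')\phi'(T')^\top\big).
$$
Assumptions 1 and 2 give $\mathbb E[|YY'|^j\mid T,T']\le j!\,C^j$. Since $T$ and $T'$ are independent, $\mathbb EZ^j\preceq j!\,C^jB^{j-2}NI$ for even $j$.

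The largest eigenvalue of a dilation is the operator norm of the original matrix. By Lemma G.1(c) and a union bound, the symmetrized maximum exceeds
$$
C\big\{\sqrt{N(\ell+x)/(nm)}+B(\ell+x)/(nm)\big\}
$$
with probability at most $e^{-x}$. Integration in $x$ completes the proof. ∎

### H.2. Proof of Lemma G.3

We take $N(0,\sigma^2)$ noise.

(i) Let $X=\varsigma c_0B$, where $B$ is Bernoulli with parameter $1/2$ or $1/2+1/(4\sqrt n)$. The two covariance functions are at distance $c_0^2/(4\sqrt n)$. Even for fully observed paths, the Kullback–Leibler divergence of the second sample law from the first is at most $1/4$. The two-point method gives the claim.

(ii) By (14), the constant function $1$ has distance at least $\sqrt{c_1}$ from the span of the $\psi_{bwl}$. Hence there is a function $\chi$ orthogonal to this span with $\int\chi=1$ and $\|\chi\|_2^2\le1/c_1$. Since $\int X\chi=\varsigma c_0$,
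$$
\int K_\xi(\cdot,t)\chi(t)\,dt=c_0^2+\frac{c_0\rho}k\sum_{b,w,l}\xi_{bwl}\psi_{bwl}.
$$
The claim follows from (14) and the Cauchy–Schwarz inequality.

(iii) Let $\xi$ and $\xi'$ differ only at $(b,w,l)$. We bound the squared Hellinger distance $\mathsf H^2$ between the two laws of the data of one subject. By joint convexity, we may condition on $\varsigma$ and on all $w_{b'}$ with $b'\ne b$. We may then multiply the responses by $\varsigma$ and subtract the known terms.

Let $p_g$ be the density of $m$ regression observations with regression function $g$. Write $g_v=g^\xi_{bv}$ and $g'=g^{\xi'}_{bw}$. The two conditional densities are $k^{-1}\sum_vp_{g_v}$ and the same mixture with $g_w$ replaced by $g'$. Bounding $\mathsf H^2$ by the chi-square divergence and using the convexity of $1/x$, we get
$$
\mathsf H^2\le\frac1{k^2}\int\frac{(p_{g_w}-p_{g'})^2}{k^{-1}\sum_vp_{g_v}}\le\frac1{k^3}\sum_{v=1}^k\int\frac{(p_{g_w}-p_{g'})^2}{p_{g_v}}. \tag{15}
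$$

Fix $v$. For $x,y\in[0,1]$, put
$$
f_x:=\{g_w+x(g'-g_w)-g_v\}/\sigma,\qquad F(x,y):=\int_{\mathcal T}e^{f_xf_y}.
$$
By Gaussian integration, the $v$th integral in (15) equals
$$
F(0,0)^m-2F(0,1)^m+F(1,1)^m=\int_0^1\!\!\int_0^1\partial_x\partial_y(F^m)\,dx\,dy .
$$
Flipping all signs in block $b$ shows that each $g^\xi_{bv}$ is half the difference of two members of $\mathcal F$. Thus $\|f_x\|_\infty\le2/\sigma$. By (14), for $c_*\le1$, we have $\|f_x\|_2^2\le CD\rho^2\le C/m$ and $\|\partial_xf_x\|_2\le C\rho$. Therefore
$$
0<F\le1+C/m,\qquad|\partial_xF|+|\partial_yF|\le C\rho/\sqrt m,\qquad|\partial_x\partial_yF|\le C\rho^2 .
$$
It follows that $|\partial_x\partial_y(F^m)|\le Cm\rho^2$, and hence $\mathsf H^2\le Cm\rho^2/k^2$.

For $n$ subjects, the squared Hellinger distance is at most $n\mathsf H^2\le Cc_*$, which is at most $1$ for $c_*$ small. Given any estimator, pass to the nearest $K_\xi$, which at most doubles the error. Part (ii) and Lemma G.1(d) show that the maximal risk is at least $c(\rho/k)^2ukD$. ∎
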